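# A Short Proof of Asymptotic Normality for Minimum Density Power Divergence Estimators in Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Ghosh (2022): in a parametric finite Markov chain, the minimum density power divergence estimator is locally unique, consistent, asymptotically linear and asymptotically normal. The proof rests on one identity, namely that a perturbed transition matrix still gives the paths total probability one. It presupposes no law of large numbers and no central limit theorem, even for independent variables. It needs neither the implicit function theorem nor spectral perturbation theory. For a correctly specified model we obtain the theorem in full, without stationarity or aperiodicity. Its extension to misspecified models is false as originally stated. We give a two-state counterexample, and our proof yields the corrected statement.

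## 1 Introduction

Parametric Markov chains are often fitted to a single long trajectory that may contain recording errors. One then wants a robust estimator whose large-sample distribution is known.

Let $X_0,\dots,X_T$ be observations from an irreducible Markov chain on $S=\{1,\dots,K\}$, with transition matrix $\Pi=(\pi_{ij})$, stationary probabilities $\pi_{io}>0$ and any initial distribution. Let $\nu_{ij}$ be the number of observed transitions from $i$ to $j$, and put

$$
\nu_{i+}=\sum_j\nu_{ij},\qquad \widehat\pi_{io}=\frac{\nu_{i+}}{T},\qquad \widehat\pi_{ij}=\frac{\nu_{ij}}{\nu_{i+}},\qquad \eta_{ij}=\sqrt T(\widehat\pi_{ij}-\pi_{ij}),
$$

with $\widehat\pi_{ij}=1/K$ if $\nu_{i+}=0$. The model is a family of transition matrices $P(\theta)=(p_{ij}(\theta))$, $\theta\in\Theta\subseteq\mathbb R^d$.

Billingsley (1961) treated maximum likelihood in this setting, and Menéndez et al. (1999) treated minimum disparity estimation. Ghosh (2022) used the density power divergence of Basu et al. (1998), which for probability vectors $q,p$ and $\alpha>0$ is

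$$
d_\alpha(q,p)=\sum_j\Big\{p_j^{1+\alpha}-\Big(1+\frac1\alpha\Big)p_j^\alpha q_j+\frac1\alpha q_j^{1+\alpha}\Big\}.
$$

Its limit $d_0$ is the Kullback–Leibler divergence. The minimum density power divergence estimator (MDPDE) minimizes the sum of the divergences between the empirical rows and the model rows, weighted by $\widehat\pi_{io}$.

Ghosh derives the asymptotics of the MDPDE by applying the implicit function theorem to the quoted strong law and central limit theorem (CLT) for the $\widehat\pi_{ij}$. Those two results carry all the difficulty caused by dependence. The routes to them that we know require the following.

- **Independent arrays** (Billingsley, 1961): a representation of the chain by independent variables, a law of large numbers, the multinomial CLT, and a maximal inequality to handle the random row totals.
- **Regeneration** (see Ben-Ari et al., 2019): a decomposition into excursions, the limit theorems for independent variables with a random number of terms, and an identification of the variance.
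- **Martingales** (Gordin and Lifšic, 1978): Poisson's equation, the ergodic theorem and the martingale CLT.
- **Spectral theory** (see the short proof of Watanabe and Hayashi, 2017): the Perron–Frobenius eigenvalue and eigenvector of a tilted matrix, their regularity in the tilt, and a calculation of the second derivative of the eigenvalue.

We replace this work by one calculation. We construct a transition matrix whose log-likelihood ratio against $\Pi$ equals, *on every path*, a multiple of the sum of interest minus a constant, up to a small deterministic error. A likelihood ratio has mean one, so the moment generating function of the sum can be read off. The strong law and the CLT then follow together. A local convexity argument transfers them to the estimator.

The ingredients have precedents. Centering by Poisson's equation goes back to Gordin and Lifšic (1978), and McLeish (1974) proved martingale CLTs with products of mean one. Srikant (2024) applies a second Poisson equation to the conditional variance, within Stein's method. Watanabe and Hayashi (2017) deduce the CLT from the moment generating function, and our perturbed matrix is an explicit second-order substitute for their tilted matrix. The convexity step is classical; see Cramér (1946) and Hjort and Pollard (1993). The simplification here comes from placing the second Poisson solution inside the mean-one product, which removes the need for any prior limit theorem for the chain.

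Section 2 states the results, and Section 3 shows that the changes we make to the misspecified case are necessary. All proofs are in Appendix A. References to Ghosh's numbering are to the arXiv version.

## 2 Estimation for a Finite Markov Chain

### 2.1 The Estimator and Its Estimating Equation

Fix $\alpha\ge0$. We use the following conditions from Ghosh (2022).

- **(A1)** The set $C=\{(i,j):p_{ij}(\theta)>0\}$ does not depend on $\theta$.
- **(A2)** Each $p_{ij}$ is twice continuously differentiable.
- **(A3)** The matrix $J(\theta)$ with rows $\nabla p_{ij}(\theta)^t$, $(i,j)\in C$, has rank $d$.

When $\alpha=0$ we suppose that $\Pi$ vanishes off $C$, since otherwise the population divergence is infinite for every $\theta$.

Define the loss of a single transition by

$$
\rho_{ij}(\theta)=\frac1{1+\alpha}\sum_k p_{ik}(\theta)^{1+\alpha}-\frac1\alpha p_{ij}(\theta)^\alpha\qquad(\alpha>0).
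$$

For $\alpha=0$, let $\rho_{ij}=-\log p_{ij}$ on $C$ and $\rho_{ij}=0$ off $C$. By (A1) and (A2), every $\rho_{ij}$ is twice continuously differentiable. Up to a positive factor and terms free of $\theta$, the empirical and population divergences are

$$
H_T(\theta)=\sum_{i,j}\frac{\nu_{ij}}T\rho_{ij}(\theta),\qquad H(\theta)=\sum_{i,j}\pi_{io}\pi_{ij}\rho_{ij}(\theta). \tag{1}
$$

Put $w_{ij}=p_{ij}^{\alpha-1}\nabla p_{ij}$ on $C$ and $w_{ij}=0$ off $C$. Then

$$
\nabla\rho_{ij}=\sum_k p_{ik}w_{ik}-w_{ij}. \tag{2}
$$

This also holds for $\alpha=0$, where the sum equals $\nabla\sum_kp_{ik}=0$. The estimating equation of the MDPDE is therefore

$$
U_T(\theta):=\nabla H_T(\theta)=\sum_{i,j}\widehat\pi_{io}\{p_{ij}(\theta)-\widehat\pi_{ij}\}w_{ij}(\theta)=0. \tag{3}
$$

The gradient $\nabla H$ is the same expression without hats.

### 2.2 Asymptotic Properties

The target of estimation is the true parameter $\theta_0$ if $\Pi=P(\theta_0)$, and in general a minimizer $\theta_\pi$ of $H$. As in Ghosh's proof, it is taken to be an interior point of $\Theta$. From now on, $p_{ij}$, $w_{ij}$, $J$ and their derivatives are evaluated at the target unless an argument is shown.

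Let $B=\operatorname{Diag}\{p_{ij}^{1-\alpha}/\pi_{io}:(i,j)\in C\}$. Differentiating $\nabla H$ shows that the Hessian of $H$ at the target is

$$
\Psi=J^tB^{-1}J+\sum_{(i,j)\in C}\pi_{io}(p_{ij}-\pi_{ij})\nabla w_{ij}. \tag{4}
$$

This is Ghosh's matrix $\Psi_\alpha$. For an array $v=(v_{ij})$ of column vectors, write

$$
v^\circ_{ij}=v_{ij}-\sum_k\pi_{ik}v_{ik},\qquad
L_T(v)=\sum_{i,j}\pi_{io}v_{ij}\eta_{ij},\qquad
\Omega(v)=\sum_{i,j}\pi_{io}\pi_{ij}v^\circ_{ij}(v^\circ_{ij})^t .
$$

The rows of $B^{-1}J$ are $\pi_{io}w_{ij}^t$. Hence

$$
L_T(w)=J^tB^{-1}\eta,\qquad \Omega(w)=J^tB^{-1}\Lambda B^{-1}J,
$$

where $\eta=(\eta_{ij})_{(i,j)\in C}$ and $\Lambda$ has entries $\delta_{ik}(\delta_{jl}\pi_{ij}-\pi_{ij}\pi_{il})/\pi_{io}$. So $\Omega(w)$ is Ghosh's matrix $\Omega_\alpha$.

**Theorem 2.1** (Ghosh, 2022, Theorem 2.1). *Assume (A1)–(A3), and let $\Pi=P(\theta_0)$ be irreducible, with $\theta_0$ interior to $\Theta$. Then $\Psi$ is positive definite, and there are a closed ball $V$ centered at $\theta_0$ and an estimator $\widehat\theta_\alpha$ with the following properties.*

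*(i) Almost surely, for all large $T$, $\widehat\theta_\alpha$ is the unique solution of (3) in $V$ and the unique minimizer of $H_T$ on $V$. Moreover,*

$$
\sqrt T(\widehat\theta_\alpha-\theta_0)=\Psi^{-1}J^tB^{-1}\eta+o_P(1).
$$

*(ii) $\widehat\theta_\alpha\to\theta_0$ almost surely, and*

$$
\sqrt T(\widehat\theta_\alpha-\theta_0)\xrightarrow{\mathcal D}\mathcal N_d\big(0,\Psi^{-1}\Omega(w)\Psi^{-1}\big).
$$

Ghosh's Theorem 2.2 asserts the same formulas, with $\theta_\pi$ in place of $\theta_0$, when $\Pi$ lies outside the model. Those formulas omit a term. To describe it, let $h_1,\dots,h_K\in\mathbb R^d$ solve

$$
h_i-\sum_j\pi_{ij}h_j=g_i,\qquad\text{where}\quad g_i=\sum_j(\pi_{ij}-p_{ij})w_{ij}. \tag{5}
$$

The proof will show that a solution exists and is unique up to a common additive vector. This vector affects neither $L_T$ nor $\Omega$ below. We write $w+h$ for the array $(w_{ij}+h_j)$.

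**Theorem 2.2.** *Assume (A1) and (A2), and let $\Pi$ be irreducible. Let $\theta_\pi$ be a minimizer of $H$ that is interior to $\Theta$ and at which $\Psi$ is nonsingular. Then there are a closed ball $V$ centered at $\theta_\pi$ and an estimator $\widehat\theta_\alpha$ with the following properties.*

*(i) Almost surely, for all large $T$, $\widehat\theta_\alpha$ is the unique solution of (3) in $V$ and the unique minimizer of $H_T$ on $V$. Moreover,*

$$
\sqrt T(\widehat\theta_\alpha-\theta_\pi)=\Psi^{-1}L_T(w+h)+o_P(1).
$$

*(ii) $\widehat\theta_\alpha\to\theta_\pi$ almost surely, and*

$$
\sqrt T(\widehat\theta_\alpha-\theta_\pi)\xrightarrow{\mathcal D}\mathcal N_d\big(0,\Psi^{-1}\Omega(w+h)\Psi^{-1}\big).
$$

Nonsingularity of $\Psi$ is presupposed by the original statement, which involves $\Psi^{-1}$. Outside the model it does not follow from (A3); see Section 3.2.

**Remark 2.1 (The omitted term).** Since $\sum_i\pi_{io}g_i=-\nabla H(\theta_\pi)=0$, equation (3) gives

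$$
-\sqrt T\,U_T(\theta_\pi)=\sum_{i,j}\widehat\pi_{io}w_{ij}\eta_{ij}+\sqrt T\sum_i(\widehat\pi_{io}-\pi_{io})g_i .
$$

The original proof holds the row weights fixed when differentiating, and so loses the last sum. That sum vanishes at the model, where $g=0$.

In general, the expansion in Theorem 2.2 differs from the original one by $\Psi^{-1}L_T(h)$, with $h$ viewed as the array $(i,j)\mapsto h_j$. By (A.4) below, this difference is $o_P(1)$ exactly when $\Omega(h)=0$. Thus the original expansion is valid if and only if $h$ is constant on each set $\{j:\pi_{ij}>0\}$. In that case Theorem 2.2 reduces to the original statement.

**Remark 2.2 (The case $\alpha=0$).** For maximum likelihood, a correction of this form is known; see Greenwood and Wefelmeyer (1997) and Müller et al. (2008, Section 3). Hjort and Pollard (1993, Section 2C) describe the analogous term in misspecified regression.

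## 3 Examples

### 3.1 Example 1: Fitting an Independence Model to a Dependent Chain

Let $\Theta=(0,1)$ and $0<q<1$, and consider the stationary chain and the model given by

$$
\Pi=\begin{pmatrix}1-q&q\\q&1-q\end{pmatrix},\qquad
P(\theta)=\begin{pmatrix}\theta&1-\theta\\\theta&1-\theta\end{pmatrix}.
$$

All of Ghosh's assumptions hold. With $c(\theta)=\theta^{\alpha-1}+(1-\theta)^{\alpha-1}>0$, equation (3) gives

$$
U_T(\theta)=c(\theta)\Big(\theta-\frac1T\sum_{t=1}^T I(X_t=1)\Big),\qquad H'(\theta)=c(\theta)\Big(\theta-\frac12\Big).
$$

So for every $\alpha$, the MDPDE is the proportion of visits to state 1. Also $\theta_\pi=1/2$, $\Psi=2^{2-\alpha}$ and $w_{i1}=-w_{i2}=\Psi/2$. The original formula gives the asymptotic variance

$$
\Omega(w)/\Psi^2=q(1-q).
$$

However, (5) is solved by $h_1=-h_2=(1-2q)\Psi/(4q)$, so that $w+h=w/(2q)$. The true asymptotic variance is therefore

$$
\Omega(w+h)/\Psi^2=\frac{1-q}{4q}.
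$$

As an independent check, the indicators $I(X_t=1)$ have variance $1/4$ and lag-$k$ correlation $(1-2q)^k$, and

$$
\frac14\Big\{1+2\sum_{k\ge1}(1-2q)^k\Big\}=\frac{1-q}{4q}.
$$

The two variances differ unless $q=1/2$, when the model is correct. At $q=0.1$ they are $0.09$ and $2.25$, and a nominal 95% interval based on the former has limiting coverage of about 30%.

The example also shows that the target must be interior. If $q=1/2$ and $\Theta=[1/2,3/4]$, the probability that (3) has a solution in $\Theta$ tends to $1/2$.

### 3.2 Example 2: A Singular Hessian

Take $K=2$, $\alpha=1$ and $\pi_{ij}=1/2$ for all $i,j$. Let

$$
p_{11}(\theta)=\tfrac12+\theta,\qquad p_{21}(\theta)=\tfrac14+2\theta^2,\qquad |\theta|<\tfrac12 .
$$

The model is identifiable and satisfies (A1)–(A3). Up to additive constants,

$$
H(\theta)=\tfrac12\big\{\theta^2+(2\theta^2-\tfrac14)^2\big\}=2\theta^4 .
$$

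Thus $\theta_\pi=0$ is the unique minimizer, and $\Psi=0$. The hypothesis on $\Psi$ in Theorem 2.2 therefore cannot be deduced from the others.

## 4 Concluding Remarks

The probabilistic content of both theorems lies in the single estimate (A.3) below, whose proof uses only a finite linear system and the Taylor expansion of the logarithm. Irreducibility is the only property of the chain that enters, so periodic chains and arbitrary starting states are covered. Inference at the model can proceed as in Ghosh (2022). Standard errors that are meant to remain valid outside the model should use $\Omega(w+h)$ in place of $\Omega(w)$.

## Appendix A: Proofs

Besides the Borel–Cantelli lemma, Slutsky's lemma and the Cramér–Wold device, we use only the continuity theorem of Curtiss (1942): *if $Ee^{uZ_T}\to Ee^{uZ}<\infty$ for every real $u$, then $Z_T\to Z$ in distribution.*

### A.1 Sums over Transitions

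For an array $f=(f_{ij})$ of numbers or vectors, put

$$
\nu_T(f)=\sum_{t<T}f_{X_tX_{t+1}}=\sum_{i,j}\nu_{ij}f_{ij},\qquad \mu(f)=\sum_{i,j}\pi_{io}\pi_{ij}f_{ij}.
$$

The *row means* of $f$ are the quantities $\sum_j\pi_{ij}f_{ij}$.

**Lemma A.1.** *For every $f$ there is an $h=(h_i)$, unique up to an additive constant, such that*

$$
f^*_{ij}=f_{ij}-\mu(f)+h_j-h_i
$$

*has zero row means. The map $f\mapsto f^*$ is linear. Uniformly over $T$ and over all paths,*

$$
\nu_T(f^*)=\nu_T(f)-T\mu(f)+O(1). \tag{A.1}
$$

*Proof.* Work coordinatewise. We must solve $(I-\Pi)h=g$, where $g_i=\sum_j\pi_{ij}f_{ij}-\mu(f)$.

If $h=\Pi h$, the chain cannot leave the set where $h$ is maximal, so $h$ is constant by irreducibility. Hence the range of $I-\Pi$ has dimension $K-1$. It lies in the hyperplane $\{x:\sum_i\pi_{io}x_i=0\}$, so it equals that hyperplane, which contains $g$.

Uniqueness of $f^*$ gives linearity. The terms $h_j-h_i$ telescope along a path, which gives (A.1). ∎

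**Lemma A.2.** *For every $f$, we have $\nu_T(f)/T\to\mu(f)$ almost surely, and*

$$
Z_T:=\frac{\nu_T(f)-T\mu(f)}{\sqrt T}\xrightarrow{\mathcal D}\mathcal N\big(0,\ \mu(f^*f^{*t})\big).
$$

*Proof.* By linearity and the Cramér–Wold device, we may take $f$ real. Put

$$
a=f^*,\qquad b=(a^2/2)^*,\qquad \sigma^2=\mu(a^2),
$$

where $a^2$ is the entrywise square. Both $a$ and $b$ have zero row means. So for small $|s|$, the numbers $\pi_{ij}(1+sa_{ij}+s^2b_{ij})$ form a transition matrix. Summing its path probabilities gives

$$
E\prod_{t<T}\big(1+sa_{X_tX_{t+1}}+s^2b_{X_tX_{t+1}}\big)=1. \tag{A.2}
$$

Now $\log(1+sa+s^2b)=sa+s^2(b-a^2/2)+O(|s|^3)$ in each of the finitely many entries. By (A.1), applied to $f$ and to $a^2/2$,

$$
\nu_T(a)=\sqrt T Z_T+O(1),\qquad \nu_T(b-a^2/2)=-T\sigma^2/2+O(1).
$$

Fix $u\in\mathbb R$ and take $s=u/\sqrt T$, with $T$ large. The logarithm of the product in (A.2) is then

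$$
uZ_T-u^2\sigma^2/2+O(T^{-1/2}),
$$

with an error bound that is the same for all paths. Hence (A.2) says that

$$
Ee^{uZ_T}=\exp\{u^2\sigma^2/2+O(T^{-1/2})\}. \tag{A.3}
$$

The continuity theorem gives the normal limit, including the case $\sigma=0$. Also, for every $\varepsilon>0$,

$$
P(|Z_T|>\varepsilon\sqrt T)\le e^{-\varepsilon\sqrt T}\big(Ee^{Z_T}+Ee^{-Z_T}\big)=O(e^{-\varepsilon\sqrt T}).
$$

This is summable in $T$, so the Borel–Cantelli lemma gives the almost sure limit. ∎

In particular, $\nu_{ij}/T\to\pi_{io}\pi_{ij}$ and $\widehat\pi_{io}\to\pi_{io}>0$ almost surely.

Next, for any array $v$, the definitions give

$$
T^{-1/2}\nu_T(v^\circ)=\sum_{i,j}\widehat\pi_{io}v_{ij}\eta_{ij}.
$$

Since $\mu(v^\circ)=0$ and $(v^\circ)^*=v^\circ$, Lemma A.2 shows that this converges in distribution to $\mathcal N(0,\Omega(v))$. Taking $v$ to be the indicator of one entry shows that each $\eta_{ij}$ is $O_P(1)$. We may therefore replace $\widehat\pi_{io}$ by $\pi_{io}$, and obtain

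$$
T^{-1/2}\nu_T(v^\circ)=L_T(v)+o_P(1)\xrightarrow{\mathcal D}\mathcal N(0,\Omega(v)). \tag{A.4}
$$

### A.2 Proof of Theorems 2.1 and 2.2

In both theorems, $\nabla H(\theta_\pi)=0$ and $\Psi$ is positive definite. In Theorem 2.2 this holds because $\theta_\pi$ is an interior minimizer with nonsingular Hessian. In Theorem 2.1 we put $\theta_\pi=\theta_0$. Then $p_{ij}=\pi_{ij}$, so $\nabla H(\theta_0)=0$, and $\Psi=J^tB^{-1}J$ is positive definite by (A3). In that case $g=0$ and we take $h=0$. It thus suffices to derive the conclusions of Theorem 2.2 from these two facts.

**Existence, uniqueness and consistency.** Choose $\kappa>0$ and a closed ball $V$ centered at $\theta_\pi$, contained in the interior of $\Theta$, on which $\nabla^2H\succeq2\kappa I$. Let $\widehat\theta_\alpha$ be a minimizer of $H_T$ on $V$, chosen as a function of the counts $\nu_{ij}$ and hence measurable. Put $\delta_T=\widehat\theta_\alpha-\theta_\pi$.

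The coefficients of the finite sum $H_T$ in (1) converge almost surely to those of $H$. On this event, $U_T(\theta_\pi)\to0$ and $\nabla^2H_T\to\nabla^2H$ uniformly on $V$. So $\nabla^2H_T\succeq\kappa I$ on $V$ for large $T$, and Taylor's formula gives

$$
0\ge H_T(\widehat\theta_\alpha)-H_T(\theta_\pi)\ge-\|U_T(\theta_\pi)\|\,\|\delta_T\|+\frac\kappa2\|\delta_T\|^2 .
$$

Hence $\|\delta_T\|\le2\|U_T(\theta_\pi)\|/\kappa\to0$. For large $T$, therefore, $\widehat\theta_\alpha$ is interior to $V$ and solves (3). By strict convexity it is the only minimizer and the only solution in $V$.

**Expansion and limit law.** Let $f_{ij}=-\nabla\rho_{ij}(\theta_\pi)$, so that $U_T(\theta_\pi)=-\nu_T(f)/T$ and $\mu(f)=0$. Integrating $\nabla^2H_T$ from $\theta_\pi$ to $\widehat\theta_\alpha$ gives, almost surely for large $T$,

$$
A_T\sqrt T\,\delta_T=T^{-1/2}\nu_T(f),\qquad A_T:=\int_0^1\nabla^2H_T(\theta_\pi+r\delta_T)\,dr\longrightarrow\Psi. \tag{A.5}
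$$

By (2), the row means of $f$ are the $g_i$ of (5). So (5) is exactly the system solved in Lemma A.1.

Again by (2), $f^*_{ij}$ differs from $w_{ij}+h_j$ by a term depending only on $i$. Since $f^*$ has zero row means, it follows that $f^*=(w+h)^\circ$. Now (A.1) and (A.4) give

$$
T^{-1/2}\nu_T(f)=L_T(w+h)+o_P(1)\xrightarrow{\mathcal D}\mathcal N_d\big(0,\Omega(w+h)\big).
$$

Substituting this into (A.5) and applying Slutsky's lemma proves the expansion in (i) and the limit law in (ii). ∎
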